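# Sparse Approximation with Norm Constraints in the Optimal Number of Rounds

Claude

*Autonomous unpublished manuscript*

*We present CAPS, a randomized algorithm for $\ell_q$ regression under joint $\ell_1$ and sparsity constraints. The GAME algorithm of Cevher, Jafarpour and Kyrillidis makes $k$ consecutive passes over the matrix to find a $k$-sparse vector with additive error of order $k^{-1/2}$. For every $2\le q\le\infty$, CAPS reaches this error in $\tilde O(k^{q/(4q-2)})$ rounds, and reads only $\tilde O(k)$ rows and columns altogether. We prove that the exponent is optimal. For $q>2$ it lies below the exponent $1/3$ that limits sequential matrix-vector methods. As a consequence, $N\times N$ zero-sum games can be solved to accuracy $\varepsilon$ in $O(\varepsilon^{-1/2}\log N)$ rounds.*

## 1 Introduction

*Sparse approximation* asks us to explain an observation $f\in\mathbb R^M$ by a few columns $\phi_j$ of a matrix $\Phi\in\mathbb R^{M\times N}$. When the $\ell_1$ norm of the coefficients is also limited, the relevant sets are
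$$\Delta(\tau)=\{\alpha\in\mathbb R^N:\|\alpha\|_1\le\tau\},\qquad \Delta(k,\tau)=\{\alpha\in\Delta(\tau):\|\alpha\|_0\le k\},$$
and the task is to minimize $\|\Phi\alpha-f\|_q$ over $\Delta(k,\tau)$. The scale of the problem is a given number $G>0$ with
$$\|\pm\tau\phi_j-f\|_q\le G\quad\text{for all } j \text{ and both signs}.\tag{1}$$

Cevher, Jafarpour and Kyrillidis [1] treat this problem as a repeated game. Their main theorem holds for every matrix: after $k$ iterations, GAME returns $\hat\alpha\in\Delta(k,\tau)$ with
$$\|\Phi\hat\alpha-f\|_q\le\min_{\alpha\in\Delta(k,\tau)}\|\Phi\alpha-f\|_q+O\big(DG/\sqrt k\big).\tag{2}$$
Here $D$ depends on a Bregman function. For $q\ge2$, the standard choices give $D=O(\sqrt{\min\{q,\log 2M\}})$.

The number $k$ has two roles in (2). As the sparsity of the output it is well understood: the rate goes back to Maurey [2], is tight in high dimension [3], and was refined in terms of $M$ by Reis and Rothvoss [4]. But $k$ is also the number of *rounds*, that is, of successive accesses to $\Phi$, each of which waits for the previous answers. This is the cost we study.

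To reach additive error $\varepsilon G$, GAME needs $\tilde O(\varepsilon^{-2})$ rounds. Sampling methods [5, 6, 7] need as many, but read just one row and one column in each. Smoothing and mirror prox [8, 9] need $\tilde O(\varepsilon^{-1})$ rounds of full matrix-vector products. The best bound known to us is $\tilde O(\varepsilon^{-2/3})$, due to Karmarkar, O'Carroll and Sidford [10] for $q\in\{2,\infty\}$. With one product on each side per round, the exponent $2/3$ cannot be lowered. Kornowski and Shamir [11] proved this for deterministic methods, and Wu and Fang [12] for randomized ones.

To see why batches help, suppose that some rows and columns of a zero-sum game have been read. Let each player put mass at most $\rho$ on unread strategies. An entry is unknown only if its row and its column are both unread, so the payoff is known up to $\rho^2$. We show that each such restricted game yields progress $\rho$ toward a solution. This gives accuracy $\rho^2$ in about $1/\rho$ rounds.

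**Contents of this paper:** Section 3 introduces *Cap-Adaptive Primal-dual Sampling* (CAPS). For every matrix, every $2\le q\le\infty$ and every $k\le M$, it finds with high probability a vector $\hat\alpha\in\Delta(k,\tau)$ with
$$\|\Phi\hat\alpha-f\|_q\le\min_{\alpha\in\Delta(\tau)}\|\Phi\alpha-f\|_q+O\!\left(G\sqrt{\frac{\min\{q,\log(2M/k)\}}{k}}\right)$$
in
$$O\big(k^{q/(4q-2)}\log(M+N)\big)\ \text{rounds}.$$
The exponent is $3/10$ for $q=3$ and $1/4$ for $q=\infty$. In total, CAPS reads $\tilde O(k)$ rows and columns, as the sequential sampling methods do. It is randomized, and the gain is in rounds: if every read is charged as a full product, the method of [10] uses fewer products.

Section 4 proves matching lower bounds for randomized algorithms. For $q>2$, they hold even if the algorithm may take arbitrary linear measurements of $\Phi$.

## 2 Preliminaries

Throughout, $2\le q\le\infty$ and $1/p+1/q=1$. We read $q/(2q-1)$ as $1/2$ when $q=\infty$. Powers, minima, positive parts and inequalities of vectors are entrywise. The letters $C,c$ denote positive absolute constants, and $\tilde O$ hides polylogarithmic factors. We use the minimax theorem for bi-affine functions on compact convex sets.

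### 2.1 Rounds and Reads

An algorithm is given $f,\tau,q,G$ and the dimensions. In one *round*, it names a set of rows and columns of $\Phi$ and receives their entries. Each row or column counts as one *read*. A round can be carried out in one pass over the entries, in any order.

Computation between rounds is not charged. In the main loop of CAPS, it consists of explicit convex programs, which we take to be solved exactly.

### 2.2 Sparse Convex Combinations

Put $E_k=\sqrt{\min\{q,\log(2M/k)\}/k}$ for $1\le k\le M$, and $E_k=0$ for $k>M$.

**Theorem 2.1** (Reis and Rothvoss [4, Corollary 5]). *Let $z$ lie in the convex hull of a subset of the unit ball of $\ell_q^M$. Then some convex combination of at most $k$ points of that subset is within $\ell_q$ distance $CE_k$ of $z$.*

For $k>M$, this is Carathéodory's theorem.

### 2.3 Zonoids and Sampling

Let $\nu$ be a measure of finite mass $W$, and let $\theta$ be an integrable map into a finite-dimensional normed space. The associated *zonoid* is
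$$Z(\nu,\theta)=\Big\{\int\xi\,\theta\,d\nu:\ 0\le\xi\le1\Big\}.$$
It is compact and convex, with support function $\zeta\mapsto\int\langle\zeta,\theta\rangle_+\,d\nu$. Adding measures adds their zonoids in the Minkowski sense.

The Hausdorff distance, written $\operatorname{dist}$, is the largest difference of support functions on the dual unit ball. Since $t=t_+-(-t)_+$, we have
$$\Big\|\int\theta\,d\nu-\int\theta'\,d\nu'\Big\|\le2\operatorname{dist}\big(Z(\nu,\theta),Z(\nu',\theta')\big).\tag{3}$$

To *sample $\nu$ at rate $s$*, draw $K=\lceil sW\rceil$ independent points $U_1,\dots,U_K$ from $\nu/W$ and give each the mass $W/K\le1/s$. We call the resulting measure $\hat\nu$. If $W=0$, we draw nothing.

The next estimate is standard in the approximation of zonoids; see [13].

**Lemma 2.2.** *Let $\theta$ be bounded, $W>0$ and $\beta\ge1$, and let $\sigma_l$ be independent uniform signs. Then*
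$$\big\|\operatorname{dist}(Z(\nu,\theta),Z(\hat\nu,\theta))\big\|_{L_\beta}\le\frac{4W}{K}\Big(\mathbb E\Big\|\sum_{l=1}^K\sigma_l\theta(U_l)\Big\|^\beta\Big)^{1/\beta}.$$

*Proof.* The distance equals
$$\frac WK\sup_{\|\zeta\|_*\le1}\Big|\sum_l\big(\langle\zeta,\theta(U_l)\rangle_+-\mathbb E\langle\zeta,\theta(U_l)\rangle_+\big)\Big|.$$
Symmetrization costs a factor $2$. By the contraction theorem [14, Theorem 4.12], applying a 1-Lipschitz function that vanishes at zero to the coefficients of a Rademacher process increases the $L_\beta$ norm of its absolute supremum by a factor of at most $2$. Apply this to $t\mapsto t_+$. ∎

## 3 The CAPS Algorithm

### 3.1 A Capped Reformulation of Sparse Approximation

As in [1], we pass to a zero-sum game. Let $m=2M$, $n=2N$ and
$$A=\frac1{2G}\begin{pmatrix}-f&\tau\Phi&-\tau\Phi\\ f&-\tau\Phi&\tau\Phi\end{pmatrix},$$
with columns $a_0,a_1,\dots,a_n$. By (1), both $\|f\|_q$ and $\tau\|\phi_j\|_q$ are at most $G$, so $\|a_j\|_q\le1$. The column $a_0$ is known. Any other column or row of $A$ costs one read. Define
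$$X=\{x\in\mathbb R^n_+:\|x\|_1\le1\},\qquad Y=\{y\in\mathbb R^m_+:\|y\|_p\le1\},$$
$$r(x)=a_0+\sum_{j=1}^nx_ja_j,\qquad F(x)=\max_{y\in Y}\langle y,r(x)\rangle .$$
The map $\alpha(x)_j=\tau(x_j-x_{N+j})$ sends $X$ onto $\Delta(\tau)$, and
$$F(x)=\|\Phi\alpha(x)-f\|_q/(2G).$$
Fix a minimizer $x^*$, and note that $F^*:=F(x^*)\le F(0)\le1$. For $b\in\mathbb R^{n+1}$, write $b[x]=b_0+\sum_jb_jx_j$. Thus $(A^\top y)[x]=\langle y,r(x)\rangle$, and $|b[x]|\le2\|b\|_\infty$ on $X$.

CAPS maintains *caps* $w\in\mathbb R^n_+$ for $x$ and $d\in\mathbb R^m_+$ for $y^p$. Strategies below the caps are described by zonoids, which can be sampled.

**Columns:** Regard $w$ as a measure on $\{1,\dots,n\}$, and put $\theta_{\rm col}(j)=(a_j,1)$. We use the norm $\max\{\|\cdot\|_q,|\cdot|\}$. Then
$$Z(w,\theta_{\rm col})=\Big\{\Big(\sum_jx_ja_j,\ \|x\|_1\Big):0\le x\le w\Big\}.$$

**Rows:** For $0\le d\le d'$, let $\nu[d,d']$ be Lebesgue measure on the *layer* $\{(i,u):d_i<u\le d'_i\}$. With the maximum norm on $\mathbb R^{n+2}$, put
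$$\theta_{\rm row}(i,u)=\big(p^{-1}u^{-1/q}A^\top e_i,\ 1\big).$$
The factor $u^{-1/q}$ is the one used in precision sampling [15].

**Lemma 3.1.** *If $0\le y\le d^{1/p}$, then $(A^\top y,\|y\|_p^p)\in Z(\nu[0,d],\theta_{\rm row})$. Conversely, every point of this zonoid has the form $(A^\top y,\lambda)$ with $0\le y\le d^{1/p}$ and $\|y\|_p^p\le\lambda$.*

*Proof.* We have $\int_0^tp^{-1}u^{-1/q}du=t^{1/p}$. For the first claim, let $\xi$ be the indicator of $\{u\le y_i^p\}$.

For the second, given $\xi$, put $\lambda_i=\int_0^{d_i}\xi(i,u)\,du$ and $y_i=\int_0^{d_i}\xi(i,u)p^{-1}u^{-1/q}du$. Since $u^{-1/q}$ is nonincreasing, $y_i\le\lambda_i^{1/p}\le d_i^{1/p}$. ∎

The cost of exceeding the row caps by $v\ge0$ is the convex function
$$\chi_d(v)=\sum_i\big((d_i^{1/p}+v_i)^p-d_i\big).$$
Convexity of $t\mapsto t^p$ gives
$$\|y+v\|_p^p\le\|y\|_p^p+\chi_d(v)\qquad\text{whenever }0\le y\le d^{1/p}.\tag{4}$$
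In particular, $\|v\|_p^p\le\chi_d(v)$.

### 3.2 Algorithm Description

CAPS solves a game on the part of the matrix it has read, and uses the solution to raise some caps. Growing a restricted game is the idea of the double oracle method [16]. Sampling from multiplicatively updated weights comes from Clarkson's algorithm [17], which Assadi [18] used to approximate matchings in $O(\varepsilon^{-1}\log n)$ passes. Our cap update is of Winnow type [19], and local models of the matrix are central to [10]. The additional ingredient here is that both players may exceed their caps slightly, at a cost equal to the product of the two excesses.

The inputs are a sparsity $k$, numbers $\varepsilon,\delta\in(0,\frac12]$ and a growth factor $\kappa\ge1$. Set
$$\rho=\varepsilon^{q/(2q-1)},\qquad L=1+\log_{1+\kappa}(n+m),\qquad R=\lceil6L/\rho\rceil,\qquad H=1+\lfloor\log_2R\rfloor,$$
$$\eta=\frac{\varepsilon}{2H},\qquad\Lambda=\log\frac{n+m}{\varepsilon\delta},\qquad s=\frac{C_0\kappa\Lambda^2}{\eta^2},$$
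where $C_0$ is a large absolute constant. Then $\rho^{1+1/p}=\varepsilon$ and $L,H\le C\Lambda$.

All sampling is at rate $s$, and every sampled row or column is read. Let $\hat\theta_{\rm row}$ be $\theta_{\rm row}$ with each coordinate clipped to $[-2/\eta,2/\eta]$; clipping serves the same purpose in [6]. The *sampled zonoid* is $Z(\hat\nu,\theta_{\rm col})$ for columns and $Z(\hat\nu,\hat\theta_{\rm row})$ for rows.

For $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit cleared. If $t\le R$, the chain $t,t^-,(t^-)^-,\dots$ has at most $H$ positive terms. This binary decomposition, in the style of Bentley and Saxe [20], lets us reuse samples although the caps depend on them.

> **Algorithm 1: CAPS.** Write $\omega^t=(w^t,d^t)\in\mathbb R^{n+m}$. Let $\omega^0=0$, and let every entry of $\omega^1$ be $1/(n+m)$. For $t=1,\dots,R$:
>
> **Step 1 (one round).** Sample $w^t-w^{t^-}$ and $\nu[d^{t^-},d^t]$. Let $J_t\subseteq\{1,\dots,n\}$ index all columns read so far. Let $\mathcal M_t$ be the sum of the sampled row zonoids from Step 1 of iterations $t,t^-,(t^-)^-,\dots$
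>
> **Step 2.** Solve the following game. The minimizing player chooses $x$ in
> $$X_t=\Big\{x\in X:\sum_{j\notin J_t}x_j\le\rho\Big\}.$$
> The maximizing player chooses $(b,\lambda)\in\mathcal M_t$ and $v\ge0$ with
> $$\chi_{d^t}(v)\le\rho,\qquad\lambda+\chi_{d^t}(v)\le1+\varepsilon.$$
> The payoff is $b[x]+\langle v,a_0+\sum_{j\in J_t}x_ja_j\rangle$. Let $x^t$ and $(b^t,\lambda^t,v^t)$ be optimal strategies.
>
> **Step 3 (one round).** Sample the restriction of $x^t$ to the complement of $J_t$. Replace that part of $x^t$ by its sample, obtaining $\tilde x^t\in X$. Also sample $\nu[0,(v^t)^p]$, and add the first $n+1$ coordinates of $\int\hat\theta_{\rm row}\,d\hat\nu$ to $b^t$, obtaining $\tilde b^t$.
>
> **Step 4.** On $\mathcal D=\{(x,\mu):x\in X,\ \mu\in\mathbb R^m_+,\ \|\mu\|_1\le1\}$, define the concave function
> $$\Gamma_t(x,\mu)=\langle\mu^{1/p},r(\tilde x^t)_+\rangle-\tilde b^t[x].$$
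> Let $\mathcal K_t=\{z\in\mathcal D:\Gamma_t(z)\ge14\varepsilon\}$. If $\mathcal K_t$ is empty, leave the loop. Otherwise choose $g^t\in[0,1]^{n+m}$ maximizing $\min_{z\in\mathcal K_t}\langle g,z-\omega^t\rangle$, and set
> $$\omega^{t+1}_l=\omega^t_l(1+\kappa g^t_l).$$
> If $\|\omega^{t+1}\|_1>12\kappa L$, leave the loop.
>
> **Output.** Let $x^\dagger$ minimize $F$ over the points of $X$ supported on read columns. Apply Theorem 2.1 to $\Phi\alpha(x^\dagger)/G$, with the points $0$ and $\pm\tau\phi_j/G$ for the read columns $j$. Return the corresponding $\hat\alpha\in\Delta(k,\tau)$.

Every quantity above is determined by $f$ and the rows and columns already read. The game in Step 2 has a bi-affine payoff and nonempty compact convex strategy sets, so optimal strategies exist.

### 3.3 The CAPS Guarantees

We first show that the samples are accurate. We then show that $\Gamma_t$ is small near the caps, and finally that the caps can be raised only a few times.

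**Lemma 3.2.** *With probability at least $1-\delta$, every sampled zonoid in Algorithm 1 is within distance $\eta$ of the unclipped zonoid of the measure being sampled.*

*Proof.* At most $4R$ measures are sampled. Each is determined by the past and has mass $W\le12\kappa L$. Fix one with $W>0$ and condition on the past. Put $\beta=\log(4R(n+m)/\delta)$, so that $2\le\beta\le C\Lambda$. We show that the bound in Lemma 2.2 is at most $\eta/(2e)$.

*Columns.* Let $q'=\min\{q,\beta\}$. Since $\beta\ge\log m$, we have $\|a_j\|_{q'}\le e$. For fixed sample points $j_1,\dots,j_K$, the inequalities of Minkowski and Khintchine give
$$\Big(\mathbb E\Big\|\sum_l\sigma_la_{j_l}\Big\|_{q'}^\beta\Big)^{1/\beta}\le\sqrt\beta\,\Big\|\Big(\sum_la_{j_l}^2\Big)^{1/2}\Big\|_{q'}\le e\sqrt{\beta K}.$$
The last coordinate obeys the same bound, and $\|\cdot\|_q\le\|\cdot\|_{q'}$. Hence Lemma 2.2 gives $C\sqrt{\beta W/s}$.

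*Rows.* Put $B=2/\eta$. Every coordinate $\theta_j$ of $\theta_{\rm row}$ satisfies
$$\nu\{|\theta_j|>t\}\le t^{-2}\qquad(t\ge1).$$
Indeed, $|\theta_j|\le1$ for the last coordinate, and for all coordinates if $q=\infty$. Otherwise $|\theta_j(i,u)|>t$ forces $u<(|A_{ij}|/t)^q$, and these lengths sum to at most $t^{-q}$. Integrating the tail gives
$$\int|\theta_j-\hat\theta_j|\,d\nu\le\frac1B=\frac\eta2,\qquad\int\hat\theta_j^2\,d\nu\le W+2\log B.$$
Clipping therefore moves the zonoid by at most $\eta/2$. By Bernstein's inequality,
$$\Big\|\sum_l\sigma_l\hat\theta_j(U_l)\Big\|_{L_\beta}\le C\Big(\sqrt{\beta\tfrac KW(W+2\log B)}+\beta B\Big).$$
The maximum over the coordinates costs a factor $(n+2)^{1/\beta}\le e$. Hence Lemma 2.2, applied to $\hat\theta_{\rm row}$, gives
$$C\Big(\sqrt{\beta(W+2\log B)/s}+\beta B/s\Big).$$

Since $W+2\log B\le C\kappa\Lambda$, both bounds are at most $\eta/(2e)$ when $C_0$ is large. By Markov's inequality, the sampling error exceeds $\eta/2$ with probability at most $e^{-\beta}\le\delta/(4R)$. A union bound finishes the proof. ∎

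**Lemma 3.3.** *On the event of Lemma 3.2, every executed iteration satisfies:*

1. *$\Gamma_t(z)\le13\varepsilon$ for every $z\in\mathcal D$ with $\|(z-\omega^t)_+\|_1\le\rho$;*
2. *$\tilde b^t[x^*]\le F^*+6\varepsilon$.*

*Proof.* Write $w=w^t$ and $d=d^t$, and let $V$ be the value of the game in Step 2. The measures sampled along the chain $t,t^-,\dots$ sum to $w$ and to $\nu[0,d]$. Therefore
$$\operatorname{dist}\big(\mathcal M_t,Z(\nu[0,d],\theta_{\rm row})\big)\le H\eta=\varepsilon/2.\tag{5}$$

The same bound holds for the columns. Thus, for every $0\le x\le w$, some nonnegative vector supported in $J_t$ matches both $\sum_jx_ja_j$ and $\|x\|_1$ up to $\varepsilon/2$. Scaling that vector down if necessary, we obtain $x'\ge0$, supported in $J_t$, with
$$\|x'\|_1\le\|x\|_1,\qquad\Big\|\sum_j(x_j-x_j')a_j\Big\|_q\le\varepsilon.\tag{6}$$
For Step 3, inequality (3) gives
$$\|r(\tilde x^t)-r(x^t)\|_q\le\varepsilon,\qquad\|\tilde b^t-b^t-A^\top v^t\|_\infty\le\varepsilon.\tag{7}$$

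Next, let $x\in X_t$, let $(b,\lambda,v)$ be a strategy of the maximizing player, and suppose that $\|b-A^\top y^\circ\|_\infty\le\varepsilon$. Then the payoff differs from $\langle y^\circ+v,r(x)\rangle$ by at most
$$2\varepsilon+\|v\|_p\sum_{j\notin J_t}x_j\le2\varepsilon+\rho^{1/p}\rho=3\varepsilon.\tag{8}$$

*Claim 2.* By (5) and Lemma 3.1, there is $0\le y^\circ\le d^{1/p}$ with $\|b^t-A^\top y^\circ\|_\infty\le\varepsilon$ and $\|y^\circ\|_p^p\le\lambda^t+\varepsilon$. Put $y^t=y^\circ+v^t\ge0$. By (4) and (7),
$$\|y^t\|_p\le1+2\varepsilon\le2,\qquad\big|\tilde b^t[x]-\langle y^t,r(x)\rangle\big|\le4\varepsilon\quad(x\in X).\tag{9}$$
Hence $\tilde b^t[x^*]\le(1+2\varepsilon)F^*+4\varepsilon\le F^*+6\varepsilon$.

*Claim 1.* Let $z=(x,\mu)$ be as stated. Apply (6) to $\min\{x,w\}$ and add $(x-w)_+$ to the result. This gives $x''\in X_t$ with $\|r(x'')-r(x)\|_q\le\varepsilon$. By (8) and the optimality of $(b^t,\lambda^t,v^t)$, we have $\langle y^t,r(x'')\rangle\ge V-3\varepsilon$. With (9), this yields
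$$\tilde b^t[x]\ge V-9\varepsilon.\tag{10}$$

Let $y$ be $\mu^{1/p}$ with the coordinates where $r(\tilde x^t)$ is negative set to zero. Split it as $y'=\min\{y,d^{1/p}\}$ and $v=y-y'$. Then
$$\chi_d(v)=\|(y^p-d)_+\|_1\le\rho,\qquad\|y'\|_p^p+\chi_d(v)=\|y\|_p^p\le1.$$
By Lemma 3.1 and (5), some $(b,\lambda)\in\mathcal M_t$ is within $\varepsilon$ of $(A^\top y',\|y'\|_p^p)$. The triple $(b,\lambda,v)$ is therefore a legal strategy. By (8) and the optimality of $x^t$, we have $\langle y,r(x^t)\rangle\le V+3\varepsilon$. Using (7),
$$\langle\mu^{1/p},r(\tilde x^t)_+\rangle=\langle y,r(\tilde x^t)\rangle\le V+4\varepsilon.$$
Subtracting (10) proves the claim. ∎

We can now prove the main result.

**Theorem 3.4.** *Let $2\le q\le\infty$, let $\Phi,f,\tau,G$ satisfy (1), and let $k\ge1$, $\varepsilon,\delta\in(0,\frac12]$ and $\kappa\ge1$. Then CAPS uses at most*
$$C\,\varepsilon^{-q/(2q-1)}\Big(1+\frac{\log(M+N)}{\log(1+\kappa)}\Big)\ \text{rounds}\qquad\text{and}\qquad\frac{C\kappa^2}{\varepsilon^{2}}\log^6\frac{M+N}{\varepsilon\delta}\ \text{reads}.$$
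*With probability at least $1-\delta$, its output $\hat\alpha\in\Delta(k,\tau)$ satisfies*
$$\|\Phi\hat\alpha-f\|_q\le\min_{\alpha\in\Delta(\tau)}\|\Phi\alpha-f\|_q+(40\varepsilon+CE_k)\,G.\tag{11}$$

*Proof.* There are at most $2R$ rounds. Step 1 makes at most $s\|\omega^t-\omega^{t^-}\|_1+2$ reads. Among the $t$ with the same lowest nonzero binary digit, the intervals $(t^-,t]$ are disjoint. The caps are nondecreasing and have mass at most $12\kappa L$ at the start of every executed iteration. Hence
$$\sum_t\|\omega^t-\omega^{t^-}\|_1\le12\kappa LH.$$
Step 3 makes at most $2s\rho+2$ reads. The total is at most
$$12s\kappa LH+2s\rho R+4R\le C\kappa^2\Lambda^6/\varepsilon^2.$$

Now assume the event of Lemma 3.2. We claim that $F(x^\dagger)\le F^*+20\varepsilon$. Multiplying by $2G$ and applying Theorem 2.1 then gives (11).

Suppose the claim fails. By the minimax theorem, some $y^\dagger\in Y$ satisfies $\langle y^\dagger,r(x)\rangle>F^*+20\varepsilon$ for all $x\in X$ supported on read columns. These points include every $\tilde x^t$. Put $z=(x^*,(y^\dagger)^p)$. By Lemma 3.3(2), $z\in\mathcal K_t$ in every executed iteration, so no $\mathcal K_t$ is empty.

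The set $\mathcal K_t$ is compact and convex. The minimax theorem and Lemma 3.3(1) give
$$\langle g^t,z-\omega^t\rangle\ge\min_{z'\in\mathcal K_t}\ \max_{g\in[0,1]^{n+m}}\langle g,z'-\omega^t\rangle=\min_{z'\in\mathcal K_t}\|(z'-\omega^t)_+\|_1\ge\rho.$$
Consider the potential
$$\Psi(\omega)=\frac{\|\omega\|_1}{\kappa}-\sum_lz_l\log_{1+\kappa}\omega_l.$$
By concavity, $\log_{1+\kappa}(1+\kappa g)\ge g$ for $g\in[0,1]$. Therefore
$$\Psi(\omega^{t+1})-\Psi(\omega^t)\le\langle g^t,\omega^t-z\rangle\le-\rho.$$

Since $\|z\|_1\le2$, we have $\Psi(\omega^1)\le2L-1$. If $\|\omega\|_1=\kappa u\ge1$, then
$$\sum_lz_l\log_{1+\kappa}\omega_l\le2\log_{1+\kappa}(\kappa u)\le2+2(\log_2u)_+\le5+u/2,$$
so $\Psi(\omega)\ge u/2-5$. After $t$ updates, we conclude that
$$\frac{\|\omega^{t+1}\|_1}{2\kappa}+\rho t\le2L+4\le6L.$$
The mass test in Step 4 is therefore never triggered, and all $R$ updates take place. For $t=R$, the last inequality contradicts $\rho R\ge6L$. ∎

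The bounds in the introduction follow by taking $\kappa=1$ and $\varepsilon=\frac12k^{-1/2}$. As in [1], a restricted isometry converts the residual bound into a bound on the coefficients.

**Corollary 3.5.** *Let $f=\Phi\alpha^*+e$ with $\alpha^*\in\Delta(k_0,\tau)$. Suppose that $\|\Phi u\|_q\ge\gamma\|u\|_q$ for all $(k+k_0)$-sparse $u$, where $\gamma>0$. Whenever (11) holds,*
$$\|\hat\alpha-\alpha^*\|_q\le\gamma^{-1}\big(2\|e\|_q+(40\varepsilon+CE_k)G\big).$$

*Proof.* We have $\gamma\|\hat\alpha-\alpha^*\|_q\le\|\Phi\hat\alpha-f\|_q+\|e\|_q$, and the minimum in (11) is at most $\|e\|_q$. ∎

## 4 The Lower Bounds

In this section $\tau=1$ and $G=3$. An algorithm may be randomized, and may return any $\hat\alpha\in\Delta(1)$, sparse or not. The notation of Algorithm 1 is no longer in force.

### 4.1 A Hidden Chain

We use a telescoping matrix, as in [11], built here from random index sets. Fix integers $h,\ell\ge1$ and $B\ge2$ with $M,N\ge hB^\ell$. If $q<\infty$, we require $\ell=1$.

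Choose $h$ disjoint groups of $B^\ell$ rows. Independently in each group, draw a uniformly random decreasing sequence of subsets of sizes $B^{\ell-1},\dots,B,1$. List these sets, group after group, as $I_0,\dots,I_{h\ell-1}$, and put $I_{h\ell}=\emptyset$. Independently, construct column sets $J_1,\dots,J_{h\ell}$ in the same way, and write $J_{h\ell}=\{j^*\}$. Define
$$S_t=\sum_{u=1}^t(\mathbf 1_{I_{u-1}}-\mathbf 1_{I_u})\mathbf 1_{J_u}^\top,\qquad S=S_{h\ell},\qquad f=\frac1h\mathbf 1_{I_0}.$$
For each $j$, the indices $u$ with $j\in J_u$ form an interval. Each column of $S$ is therefore a difference of two indicators, and has $\ell_q$ norm at most $\sqrt2$. Also $\|f\|_q\le1$, so (1) holds.

**Lemma 4.1.** *Some $\alpha^*\in\Delta(h,1)$ satisfies $S\alpha^*=f$. If $\alpha_{j^*}\le1/(2h)$, then $\|S\alpha-f\|_q\ge\frac12h^{-2+1/q}$.*

*Proof.* Let $\alpha^*$ put mass $1/h$ on the final singleton of each column group. Then $\langle\mathbf 1_{J_u},\alpha^*\rangle=1/h$ for all $u$, and the sum defining $S\alpha^*$ telescopes to $f$.

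Let $y$ be the indicator of the $h$ final row singletons. Then $\|y\|_p=h^{1/p}$, and $\langle y,\mathbf 1_{I_u}\rangle=1$ for $u<h\ell$. Thus $\langle y,f-S\alpha\rangle=1/h-\alpha_{j^*}$. Apply Hölder's inequality. ∎

### 4.2 Optimality of CAPS

Consider an algorithm with fewer than $h\ell$ rounds. We compare its real run with an *ideal run*, in which round $t$ is answered using $S_t$ in place of $S$. On inconsistent answers, we let the algorithm behave arbitrarily within its budgets.

In the ideal run, the requests of round $t$ depend on the chain only through $I_0,\dots,I_{t-1}$ and $J_1,\dots,J_{t-1}$. The output depends on it only through sets other than $J_{h\ell}$. Given those sets, $j^*$ is uniform on $B$ columns. Since $\|\hat\alpha\|_1\le1$,
$$\Pr\nolimits_{\rm ideal}\big(\hat\alpha_{j^*}>1/(2h)\big)\le2h/B.\tag{12}$$

**Theorem 4.2.** *Let $h,\ell,b\ge1$ be integers, with $\ell=1$ if $q<\infty$, and let $M,N\ge h(8(b+h))^\ell$. For every algorithm with at most $b$ reads and fewer than $h\ell$ rounds, there is an instance with an exact solution in $\Delta(h,1)$ on which, with probability at least $3/4$,*
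$$\|\Phi\hat\alpha-f\|_q\ge\tfrac12h^{-2+1/q}.$$

*Proof.* Take $B=8(b+h)$ and $\Phi=S$. The matrix $S-S_t$ is supported on the rows $\bigcup_{u\ge t}I_u$ and the columns $\bigcup_{u>t}J_u$. Condition on $I_0,\dots,I_{t-1}$ and $J_1,\dots,J_{t-1}$. Any fixed row or column then belongs to the corresponding union with probability at most $1/B$.

So the real and ideal runs coincide except with probability $b/B$. By (12) and Lemma 4.1, the stated inequality fails with probability at most $(b+2h)/B\le1/4$. Averaging gives a fixed instance. ∎

For $q>2$, much stronger access does not reduce the exponent. A *linear measurement* returns $\langle W,\Phi\rangle=\sum_{ij}W_{ij}\Phi_{ij}$ for a matrix $W$ chosen by the algorithm. When $M=N$, a matrix-vector product amounts to $N$ measurements. We hide the chain in Gaussian noise, a device used in lower bounds for sketching norms [21].

**Theorem 4.3.** *Let $M=N\ge2$ and $1\le b\le cN^{2-2/q}/(h^7\log N)$. For every algorithm with at most $b$ linear measurements and fewer than $h$ rounds, there is an instance on which, with probability at least $3/4$,*
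$$\|\Phi\hat\alpha-f\|_q\ge\min_{\alpha\in\Delta(h,1)}\|\Phi\alpha-f\|_q+\tfrac14h^{-2+1/q}.$$

*Proof.* Take $\ell=1$ and $B=\lfloor N/h\rfloor$. For small $c$, the hypothesis gives $B\ge N/(2h)$ and $2h/B\le1/16$. Let
$$\Phi=S+\sigma\Xi,\qquad\sigma=\frac{h^{-2}N^{-1/q}}{32\sqrt{\log N}},$$
where $\Xi$ has independent standard Gaussian entries. Except with probability $2N^{-6}\le1/32$, all entries of $\Xi$ are at most $4\sqrt{\log N}$ in absolute value. In that case the columns of $\sigma\Xi$ have $\ell_q$ norm at most $h^{-2}/8$, and (1) holds.

By Gram–Schmidt, we may assume that all measurement matrices, across all rounds, are orthonormal. Given the chain and the past, the answers in round $t$ are then independent Gaussians with means $\langle W,S\rangle$ and variance $\sigma^2$. In the ideal run, their means are $\langle W,S_t\rangle$.

The matrix $S-S_t$ has at most $2h$ nonzero entries, each equal to $\pm1$. They lie in distinct $B\times B$ blocks. Given the ideal history before round $t$, each has a uniformly random position in its block. By Cauchy–Schwarz, every measurement $W$ of round $t$ satisfies
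$$\mathbb E_{\rm ideal}\langle W,S-S_t\rangle^2\le2h/B^2.$$
Consider the joint law of the chain, the algorithm's coins and the answers. The chain rule for relative entropy gives
$$\mathrm{KL}(\text{ideal}\,\|\,\text{real})\le\frac{bh}{\sigma^2B^2}\le\frac{4096\,bh^7\log N}{N^{2-2/q}}\le4096c.$$
By Pinsker's inequality, the total variation distance is at most $1/16$ for small $c$.

Together with (12), this shows that with probability at least $3/4$ the noise bound holds and $\hat\alpha_{j^*}\le1/(2h)$ in the real run. Lemma 4.1 then gives
$$\|\Phi\hat\alpha-f\|_q-\|\Phi\alpha^*-f\|_q\ge\tfrac12h^{-2+1/q}-\tfrac14h^{-2}\ge\tfrac14h^{-2+1/q}.$$
Averaging gives a fixed instance that satisfies (1). ∎

We now combine the upper and lower bounds. Take $M=N$, and ask for additive error $\varepsilon G$ over $\Delta(\tau)$ with probability $2/3$, where $\varepsilon$ is below a small absolute constant.

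**Corollary 4.4.**

1. *Fix $q\ge2$ and $0<\gamma<1$, and let $N$ be at least a sufficiently large power of $1/\varepsilon$. With $N^\gamma$ reads, the optimal number of rounds is*
$$\Theta\big(\varepsilon^{-q/(2q-1)}\big).$$
*If $\gamma<1-2/q$, the same holds with $N^\gamma$ matrix-vector products, or with $N^{1+\gamma}$ linear measurements. The constants and the required power may depend on $q$ and $\gamma$.*

2. *Let $q=\infty$ and $(\varepsilon^{-1}\log N)^C\le b\le N^{1/3}$. With $b$ reads, the optimal number of rounds is*
$$\Theta\Big(\frac1{\sqrt\varepsilon}\cdot\frac{\log N}{\log b}\Big).$$
*The same holds for finding $\varepsilon$-optimal strategies in $N\times N$ zero-sum games with payoffs in $[-1,1]$.*

*Proof.* For the upper bounds, use Theorem 3.4 with accuracy parameter $\varepsilon/40$ and $k=M+1$. Take $\kappa=N^{\gamma/4}$ in part 1 and $\kappa=b^{1/4}$ in part 2.

For the lower bounds, take $h=\lfloor c\,\varepsilon^{-q/(2q-1)}\rfloor$. Part 1 follows from Theorem 4.2 with $\ell=1$ and from Theorem 4.3. In part 2 we have $h\le b$, and we use Theorem 4.2 with $\ell=\lfloor\log(N/h)/\log(16b)\rfloor$.

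Given a payoff matrix $\Pi$, put $\Phi=\Pi+\mathbf 1\mathbf 1^\top$, $f=2\cdot\mathbf 1$, $\tau=1$ and $G=4$. On $\Delta(1)$ we have $\|\Phi\alpha-f\|_\infty=2-\min_i(\Phi\alpha)_i$. Since $\Phi\ge0$, replacing $\alpha$ by a probability vector that dominates $\alpha_+$ does not increase this value. We thus obtain a near-optimal strategy for one player. A parallel run on $-\Pi^\top$ gives one for the other.

Conversely, $\ell_\infty$ regression over $\Delta(1)$ is the zero-sum game of twice the dimensions with payoffs $\pm(\pm\Phi_{ij}-f_i)/G$. Each row or column of that game costs one read of $\Phi$, so the lower bound transfers. ∎

## 5 Conclusions

The guarantee of GAME for $k$-sparse approximation can be obtained, up to a constant factor, in $O(k^{q/(4q-2)}\log(M+N))$ rounds from $\tilde O(k)$ rows and columns. The exponent is optimal for every $q\ge2$ when the algorithm reads rows and columns, and for every $q>2$ even with general linear measurements. Two questions remain open: the least number of full matrix-vector products compatible with the optimal number of rounds, and whether the convex programs in CAPS can be solved in time nearly linear in the number of entries read.

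## References

[1] V. Cevher, S. Jafarpour, and A. Kyrillidis, "Linear inverse problems with norm and sparsity constraints," arXiv:1507.05370, 2015.

[2] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[3] V. Mirrokni, R. Paes Leme, A. Vladu, and S. C.-W. Wong, "Tight bounds for approximate Carathéodory and beyond," *ICML*, 2017.

[4] V. Reis and T. Rothvoss, "Approximate Carathéodory bounds via discrepancy theory," arXiv:2207.03614, 2022.

[5] M. D. Grigoriadis and L. G. Khachiyan, "A sublinear-time randomized approximation algorithm for matrix games," *Operations Research Letters*, 1995.

[6] K. L. Clarkson, E. Hazan, and D. P. Woodruff, "Sublinear optimization for machine learning," *Journal of the ACM*, 2012.

[7] T. Li, C. Wang, S. Chakrabarti, and X. Wu, "Sublinear classical and quantum algorithms for general matrix games," *AAAI*, 2021.

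[8] Y. Nesterov, "Smooth minimization of non-smooth functions," *Mathematical Programming*, 2005.

[9] A. Nemirovski, "Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems," *SIAM Journal on Optimization*, 2004.

[10] I. Karmarkar, L. O'Carroll, and A. Sidford, "Solving matrix games with near-optimal matvec complexity," arXiv:2601.02347, 2026.

[11] G. Kornowski and O. Shamir, "The oracle complexity of simplex-based matrix games," arXiv:2412.06990.

[12] W. Wu and C. Fang, "Randomized matvec lower bounds for simplex-based matrix games," arXiv:2610.02095, 2026.

[13] M. Talagrand, "Embedding subspaces of $L_1$ into $\ell_1^N$," *Proceedings of the AMS*, 1990.

[14] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[15] A. Andoni, R. Krauthgamer, and K. Onak, "Streaming algorithms via precision sampling," *FOCS*, 2011.

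[16] H. B. McMahan, G. J. Gordon, and A. Blum, "Planning in the presence of cost functions controlled by an adversary," *ICML*, 2003.

[17] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *Journal of the ACM*, 1995.

[18] S. Assadi, "A simple $(1-\varepsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching," *SOSA*, 2024.

[19] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, 1988.

[20] J. L. Bentley and J. B. Saxe, "Decomposable searching problems I: Static-to-dynamic transformation," *Journal of Algorithms*, 1980.

[21] A. Andoni, H. L. Nguyen, Y. Polyanskiy, and Y. Wu, "Tight lower bound for linear sketches of moments," *ICALP*, 2013.
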